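# Cross-Domain Transfer at the Price of the Squared Bellman Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-domain reinforcement learning (CDRL) reuses a source critic in a target whose states and actions must first be matched to those of the source. Chen et al. (2026) proposed the cross-domain Bellman error $\delta$ as a measure of transferability. Two questions remain: (i) whether a critic that is consistent only under its own greedy policy saves any target samples, and (ii) how the saving depends on $\delta$. We answer both for critics of low dimension $d$ in the action. For a target with $S\ge A$ states, $A$ actions and an arbitrary unknown state mapping, we give an algorithm that, under coverage, uses $\tilde O(dSA\delta^2+dS\sqrt A)$ generative-model samples. It does not know $\delta$, and its sample complexity is polynomial in the horizon. Under stronger coverage, the action mapping may also be arbitrary. Conversely, $SA^{1-o(1)}\delta^2$ samples are necessary at every fixed positive discount, even when $\delta$ is far below the required accuracy. Thus, for $\delta\ge A^{-1/4}$, the squared Bellman error is the fraction of the from-scratch cost that transfer leaves to be paid.

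## 1 Introduction

The purpose of CDRL is to replace costly target samples with knowledge from a source domain. When the two domains have different state and action spaces, the learner must also spend samples on finding a correspondence. Chen et al. (2026) look for mappings $\phi,\psi$ under which $Q_{\rm src}(\phi(s),\psi(a))$ nearly satisfies the target Bellman equation, and interpret the remaining error as transferability. Two obstacles separate this idea from a provable saving.

(i) *A source critic describes one policy.* Even an exact copy of the source only guarantees consistency of the optimal critic under the optimal policy. The sample bound of Chen et al. assumes exact consistency under every intermediate policy. It also contains a factor $\mu_{\min}^{-2}\ge(SA)^2$, whereas learning from scratch costs $\tilde O(SA)$ (Azar et al., 2013).

(ii) *Small errors can compound.* Existing bounds treat $\delta$ as an additive bias, which suggests that it stops mattering once it is well below the required accuracy. However, extrapolating from sampled actions to unsampled ones can magnify errors at each Bellman backup.

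This leads to the following question:

> *How many target samples does a source critic with cross-domain Bellman error $\delta$ save when the correspondence is unknown?*

We show that, in the worst case over low-dimensional critics, it reduces the cost from $SA$ to $SA\delta^2$. Our contributions are: 1) We prove a lower bound of $SA^{1-o(1)}\delta^2$ at constant accuracy and any fixed discount $\gamma>0$. 2) We give an algorithm, $Q$Scout, that matches it for $\delta\ge A^{-1/4}$ without knowing $\delta$. With known dynamics, we determine the rate for every $\delta$. 3) We extend the upper bound to the case in which both mappings are unrestricted.

## 2 Related Work

**Transfer with guarantees.** Earlier results fall into two groups. (i) *Known correspondence:* Golowich and Moitra (2022) use predicted Q-values, and Qu et al. (2024) use data from shifted dynamics. (ii) *Learned correspondence:* besides Chen et al. (2026), Mahajan et al. (2026) prove a gain when the two tasks are identical up to a linear transformation of features. Here the state mapping is arbitrary, and only an approximate Bellman equation links the domains.

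**Low-dimensional value functions.** (i) *Upper bounds:* Shah et al. (2020) learn a low-rank $Q^*$ from $\tilde O(S+A)$ samples when the discount is small. For long horizons, Sam et al. (2023) and Stojanovic et al. (2024) require a suboptimality gap or low rank for all near-optimal policies, or more. Results for linear $Q^*/V^*$ (Du et al., 2021; Chen et al., 2022) apply at $\delta=0$ with known action features. They are at least quadratic in $dS$, so they give no saving when $S\ge A$. (ii) *Lower bounds:* misspecification makes learning hard when the required accuracy is well below $\sqrt d\,\delta$ (Du et al., 2020; Lattimore et al., 2020). Our lower bound holds far above this threshold. It borrows nearly orthogonal features and a hidden optimal action from Weisz et al. (2021). Their construction uses at least $A$ states to hide one of $A$ actions, while ours uses about $\delta^{-2}$.

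## 3 Preliminaries

The target is a discounted MDP with state set $\mathcal S$, action set $\mathcal A$, rewards $r\in[0,1]$, kernel $P$ and a known initial state distribution $\mu$. We write $S=|\mathcal S|$, $A=|\mathcal A|$ and $H=1/(1-\gamma)$, and assume $2\le A\le S$. The normalized discounted state occupancy of a policy $\pi$, started from $\mu$, is $d^\pi$.

**Problem Statement of Cross-Domain RL.** The learner is given $Q_{\rm src}:\mathcal S_{\rm src}\times\mathcal A_{\rm src}\to[0,H]$. The source spaces may be infinite. A sample at a chosen pair $e=(s,a)$ returns $r(e)$ and $s'\sim P(\cdot|e)$. Given $\epsilon\in(0,1]$, the goal is an $\epsilon$-optimal policy, meaning $\mu(V^*-V^\pi)\le\epsilon$.

**Inter-Domain Mapping Functions.** The state mapping $\phi:\mathcal S\to\mathcal S_{\rm src}$ is arbitrary. The action mapping $\psi:\mathcal A\to\mathcal A_{\rm src}$ belongs to a known class $\Psi$. Both are unknown. Put $f_{\phi,\psi}(s,a)=Q_{\rm src}(\phi(s),\psi(a))$ and

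$$d(\Psi)=\dim\operatorname{span}\{Q_{\rm src}(x,\psi(\cdot)):x\in\mathcal S_{\rm src},\ \psi\in\Psi\}.$$

For example, suppose that target actions lie in $\mathbb R^k$, the mappings in $\Psi$ are affine, and the critic is a polynomial of degree $q$ in the action. Then $d(\Psi)\le\binom{k+q}{q}$, however the critic depends on the state. The *rank* of $Q_{\rm src}$ is the dimension of the span of its rows $Q_{\rm src}(x,\cdot)$.

**Notation.** We write $\mu(h)=\mathbb E_\mu h$, $\|h\|_\nu^2=\mathbb E_\nu h^2$, $v_f(s)=\max_a f(s,a)$ and $\mathcal Bv=r+\gamma Pv$. For a model $(\bar r,\bar P)$, we write $\bar{\mathcal B}v=\bar r+\gamma\bar Pv$. For $U\subseteq\mathbb R^A$, the set $U^S$ consists of the matrices with all rows in $U$. The symbol $\tilde O$ hides factors polynomial in $H$, $1/\epsilon$, $\log(SA)$ and the coverage constant $C$ below.

## 4 Methodology

### 4.1 Cross-Domain Bellman Consistency and Its Limits

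**Definition 1 (Consistency).** The source critic is *$\delta$-consistent* if some $f=f_{\phi,\psi}$ with $\psi\in\Psi$ satisfies $\|f-\mathcal Bv_f\|_\infty\le\delta$.

This is the error of Chen et al. (2026), taken in the supremum norm and only under the greedy policy of $f$. We use one of two coverage conditions.

**Assumption 1 (Coverage).** Every deterministic $\pi$ with $\|V^*-V^\pi\|_\infty\le\epsilon$ satisfies $d^\pi\le C\mu$.

**Assumption 2 (Robust Coverage).** The distribution $\mu$ is uniform. There are known closed convex sets $\mathcal K(s)\subseteq\Delta(\mathcal S)$ containing $P(\cdot|s,a)$ for all $a$. Every Markov chain $P'$ with $P'(\cdot|s)\in\mathcal K(s)$ for all $s$ has discounted occupancy at most $C\mu$.

Assumption 2 implies Assumption 1. When only Assumption 1 is used, we set $\mathcal K(s)=\Delta(\mathcal S)$.

**Remark 1.** Let $\mu$ be uniform, and let each state be absorbing and pay 1 for one hidden action. Then $C=1$, and $\Omega(SA)$ samples are needed. The zero critic has mean squared Bellman error $1/A$ over all pairs, and the rank-$A$ critic $\gamma H+\mathbf 1\{x=y\}$ is $0$-consistent. Hence neither the supremum norm nor the dependence on dimension can be dropped. If the hidden action takes only two values, $\Omega(S)$ samples are still needed, with rank 2 and $\delta=0$.

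**Theorem 1 (Lower Bound).** *Fix $\gamma,\xi\in(0,1)$. Let $A$ be sufficiently large, $A^{-1/2}\le\delta\le1$ and $S\ge A^\xi\delta^{-2}$. There are a source MDP, whose optimal critic has rank at most $A^\xi$, and a family of targets such that:*

1. *The critic is $\delta$-consistent with every target under the identity action mapping.*
2. *All targets have the same known kernel and satisfy Assumption 2 with $C\le A^\xi$.*
3. *Every algorithm drawing at most $SA^{1-\xi}\delta^2$ samples fails, on some target, to return a $0.01$-optimal policy with probability at least $0.9$.*

The proof is in Appendix B.3. The target consists of blocks of about $\delta^{-2}$ states, each with a hidden action. The values created by that action make all other Bellman equations in the block hold up to $\delta$, although the other rewards reveal nothing about it.

### 4.2 The $Q$Scout Algorithm

$Q$Scout receives a budget $n$ and a dimension bound $d\ge1$, but not $\delta$. Set

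$$\eta=\frac{\epsilon}{20CH^2},\quad \alpha=\frac{\eta^2}{2H},\quad T=\lceil H/\alpha\rceil+1,\quad p=\frac1{30T},\quad \kappa=\frac{n}{dSA}.$$

Let $\mathcal F$ be a finite set of transferred critics $f_{\phi,\psi}$ that approximates every transferred critic within $\sqrt\kappa$ in supremum norm (Appendix B). Put

$$\rho^2=36\kappa+\frac{32H^2}{n}\log\frac{|\mathcal F|+1}{p}.$$

The algorithm maintains a *certified* pair $(\pi,v)$, meaning $0\le v(s)\le\mathcal Bv(s,\pi(s))$ for all $s$. This implies $v\le V^\pi$. It has three components.

- **Model calibration.** We minimize the Bellman loss over target *models*, with weights on the candidate critics. For a model $(\bar r,\bar P)$, define
$$R_f=f-\bar{\mathcal B}v_f\quad(f\in\mathcal F),\qquad v_0=v,\qquad R_0=-(\bar{\mathcal B}v-v)_+ .$$
Here $0$ is an extra index. Start with weights $z_j=1$ for $j\in\mathcal F\cup\{0\}$. In round $t$, choose $(\bar r_t(e),\bar P_t(\cdot|e))\in[0,1]\times\mathcal K(s)$ to minimize $\sum_jz_jR_j(e)^2$, separately at every $e=(s,a)$. Draw a pair $e$ from a distribution $\nu_t$ determined by this model, sample it, and update
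$$z_j\leftarrow z_j\Big(1+\frac{R_j(e)X_j}{4H^2}\Big),\qquad X_j=r(e)+\gamma v_j(s')-\bar{\mathcal B}_tv_j(e).\tag{1}$$
This combines value-aware model learning (Farahmand et al., 2017) with defensive forecasting (Vovk et al., 2005).

- **Candidate menus.** A *menu* $\Lambda$ assigns a set $\Lambda(s)\subseteq\mathcal A$ to each state. Its size is $\sum_s|\Lambda(s)|$. A deterministic policy is a menu of size $S$. From the calibrated models we build a family $\mathcal L$ of small menus. Appendix B specifies $\nu_t$ and $\mathcal L$.

- **Certified improvement.** With $g=\mathcal Bv-v$, define
$$\operatorname{gain}(\Lambda)=\mathbb E_{s\sim\mu}\max_{a\in\Lambda(s)}g(s,a)_+,$$
where an empty maximum is zero. We select a menu by testing every action at a few states. We then test that menu at all states and keep only verified improvements.

**Algorithm 1 ($Q$Scout).**

1. Set $v=0$ and choose any deterministic $\pi$.
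2. Repeat $T$ times:
   - If $n\ge SA$ or $\rho>\eta$, let $\mathcal L$ contain only the full menu. Otherwise run $n$ fresh calibration rounds and build $\mathcal L$.
   - Update $(\pi,v)$ by Lemma 1.
3. Return $\pi$.

### 4.3 Theoretical Justification of $Q$Scout

**Theorem 2 (Arbitrary State Mapping).** *Suppose that Assumption 1 holds, $Q_{\rm src}$ is $\delta$-consistent and $d\ge d(\Psi)$. If*

$$n\ge\min\{SA,\ dSA\delta^2+dS\sqrt A\},$$

*then $Q$Scout draws $\tilde O(n)$ samples and returns an $\epsilon$-optimal policy with probability at least $0.9$. If $P$ is known, a variant achieves the same guarantee with $dS$ in place of $dS\sqrt A$.*

**Theorem 3 (Both Mappings Arbitrary).** *Let $\Psi$ contain all action mappings. Suppose that Assumption 2 holds and that $Q_{\rm src}$ is $\delta$-consistent and has rank at most $d$. The same guarantee holds whenever*

$$n\ge\min\{SA,\ dSA\delta^2+dS\sqrt A+dA^2\}.$$

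The proofs are in Appendix B. Letting $\xi\to0$ in Theorem 1 and using Remark 1 gives the exact exponent.

**Corollary 1.** *Let $\delta=A^{-\theta}$, and consider sample bounds of the form $SA^b\operatorname{poly}(d,C,H,1/\epsilon,\log SA)$. For $0\le\theta\le1/4$, the least achievable exponent is*

$$b=1-2\theta.$$

*This holds in the setting of Theorem 2, and in that of Theorem 3 when $S\ge A^{3/2}$. In the setting of Theorem 2 with known dynamics, the least exponent is $\max\{1-2\theta,0\}$ for every $\theta\ge0$.*

**Key Implications.** (1) *Why the square appears.* Apart from statistical error, the correct critic has a residual of norm $O(\delta)$ in a known space of dimension $O(dS)$. About $dS\delta^2$ bits describe it to the required accuracy, and each bit costs a scan of $A$ actions.

(2) *The cost comes from the dynamics.* At $\gamma=0$, $\tilde O(dS)$ samples suffice once $2\delta(1+\sqrt{2d})<\epsilon$. This follows by applying Proposition 4.2 of Lattimore et al. (2020) at each state. At any fixed $\gamma>0$, an error as small as $A^{-0.1}$ can force nearly $SA^{0.8}$ samples.

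(3) *One critic suffices for a polynomial saving.* Exact consistency under the greedy policy alone gives $\tilde O(dS\sqrt A)$ samples at every discount. A poor critic never raises the requirement above $\tilde O(SA)$.

## 5 Concluding Remarks

The cross-domain Bellman error determines the sample cost of transfer, even when its contribution to the bias is negligible. Our bounds do not match for $\delta<A^{-1/4}$ with unknown dynamics, and we do not know whether the $dA^2$ term in Theorem 3 is needed. $Q$Scout requires a generative model and exponential computation. We have not optimized the polynomial factors hidden in $\tilde O$.

# Appendices

## A Supporting Lemmas

We use three standard facts.

- **(F1)** In any discounted MDP with real rewards, $\|f-Q^*\|_\infty\le H\|f-\mathcal Bv_f\|_\infty$. The greedy policy of $f$ loses at most $2H\|f-Q^*\|_\infty$ at every state.
- **(F2)** Any subset of a radius-$H$ ball in a $d$-dimensional normed space contains a $\zeta$-net of itself of size at most $(1+2H/\zeta)^d$.
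- **(F3)** For any $D$-dimensional space $W$ of functions on a finite set, there is a distribution $\nu$ with $\|w\|_\infty^2\le2D\|w\|_\nu^2$ for all $w\in W$. Its support has size $O(D\log\log(D+2))$ (Lattimore et al., 2020, Theorem 4.4).

The first lemma uses the monotone value certificates of Sidford et al. (2018).

**Lemma 1 (Improvement).** *Let $(\pi,v)$ be certified, and let $\mathcal L$ be a finite family of menus of size at most $m$. With $\tilde O(A\log(2|\mathcal L|)+m)$ samples, one obtains with probability at least $1-p$ a certified pair $(\pi',v')$ such that $v'\ge v$ and*

$$\mu(v'-v)\ge\max_{\Lambda\in\mathcal L}\operatorname{gain}(\Lambda)-\alpha.$$

*Proof.* Draw $O(H^2\alpha^{-2}\log(4|\mathcal L|/p))$ states from $\mu$. By Hoeffding's inequality, with probability at least $1-p/2$, every menu's empirical gain is within $\alpha/8$ of its gain. Estimate $\mathcal Bv$ within $\alpha/8$ at all actions of these states. The menu $\Lambda$ with the largest estimated gain is then within $\alpha/2$ of the best.

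Next obtain estimates $\hat q$ of $\mathcal Bv$, accurate within $\alpha/8$, on all of $\Lambda$. There are at most $2SA$ estimates in total. Taking $O(H^2\alpha^{-2}\log(SA/p))$ samples for each makes them all accurate with probability at least $1-p/2$.

Wherever $\max_{a\in\Lambda(s)}\hat q(s,a)-\alpha/8$ exceeds $v(s)$, let $v'(s)$ be this number and $\pi'(s)$ a maximizer. Leave the other states unchanged. Then $v'\ge v$ and

$$v'(s)\le\mathcal Bv(s,\pi'(s))\le\mathcal Bv'(s,\pi'(s)).$$

Finally, $\mu(v'-v)\ge\operatorname{gain}(\Lambda)-\alpha/4$. ∎

**Lemma 2 (Calibration).** *Put $b_f=|f-\mathcal Bv_f|$ and $b_0=g_+$. For any rule choosing $\nu_t$ from the past, with probability at least $1-2p$, every $j\in\mathcal F\cup\{0\}$ satisfies*

$$\sum_{t=1}^n\|R_j^{(t)}\|_{\nu_t}^2\le4\sum_{t=1}^n\|b_j\|_{\nu_t}^2+32H^2\log\frac{|\mathcal F|+1}{p}.$$

*Proof.* Write $\lambda=1/(4H^2)$ and $M=|\mathcal F|+1$. Since $|R_j|,|X_j|\le H$, the weights in (1) stay positive.

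The objective at each pair is differentiable, and the true model belongs to its convex feasible set. Its derivative at the minimizer, in the direction of the true model, is therefore nonnegative. This says that

$$\sum_jz_jR_j(e)\,(\mathcal Bv_j-\bar{\mathcal B}v_j)(e)\le0.$$

Hence $\sum_jz_j$ is a supermartingale. With probability at least $1-p$, every final weight is at most $M/p$.

Conditionally on the past and on $e$,

$$\mathbb E[R_fX_f]=R_f^2-R_f(f-\mathcal Bv_f),\qquad \mathbb E[R_0X_0]=R_0^2-|R_0|g.$$

In both cases $\mathbb E[R_jX_j]\ge R_j^2-|R_j|b_j$. Using $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/4$, we get

$$\mathbb E(1+\lambda R_jX_j)^{-1}\le1-\lambda(R_j^2/2-|R_j|b_j)\le1-\lambda(R_j^2/4-b_j^2).$$

Averaging over $e\sim\nu_t$ shows that

$$z_j^{-1}\exp\Big(\lambda\sum_t\big(\|R_j^{(t)}\|_{\nu_t}^2/4-\|b_j\|_{\nu_t}^2\big)\Big)$$

is a supermartingale starting at 1. With probability at least $1-p$, its final value is at most $M/p$ for every $j$. Multiply the two bounds and take logarithms. ∎

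The next lemma is the perceptron covering argument of Zhang (2002).

**Lemma 3 (Covering).** *Let $W$ be a finite-dimensional inner-product space of functions. Suppose that $w(e)^2\le D\|w\|^2$ for all $w\in W$ and all $e$ in a finite set $E$. For $\varrho,\zeta>0$, there is a set of at most $(2|E|+1)^{D\varrho^2/\zeta^2}$ elements of $W$, each of norm at most $2\varrho$, that approximates every $R\in W$ with $\|R\|\le\varrho$ within $\zeta$ on $E$.*

*Proof.* Let $k_e\in W$ represent evaluation at $e$, so that $\|k_e\|^2\le D$. Start from $w=0$. While some $e\in E$ has $|R(e)-w(e)|>\zeta$, add $\operatorname{sign}(R(e)-w(e))\,\zeta k_e/D$ to $w$. Each step decreases $\|R-w\|^2$ by at least $\zeta^2/D$. The final $w$ has norm at most $2\varrho$ and is determined by at most $D\varrho^2/\zeta^2$ signed points. ∎

When $\psi$ is unrestricted, the residual no longer lies in one known low-dimensional space. The following lemma replaces Lemma 3 in that case.

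**Lemma 4 (Menus).** *Let $W\subseteq\mathbb R^{S\times A}$ be a subspace of dimension at most $2S$. Let $\mathcal U$ be a finite family of subspaces of $\mathbb R^A$ of dimension at most $d$, and let $\varrho\ge1/A$. There are a distribution $\nu$ with uniform state marginal and a family $\mathcal L$ of menus of size $\tilde O(dSA\varrho^2)$, with*

$$\log|\mathcal L|=\tilde O(\log|\mathcal U|+dS\varrho^2),$$

*that have the following property. Suppose $R=f-w$, where $w\in W$, $f\in U^S\cap[0,H]^{S\times A}$ for some $U\in\mathcal U$, and $\|R\|_\nu\le\varrho$. Then some menu contains $\{a:|R(s,a)|>\eta\}$ at all but an $\eta/H$ fraction of states.*

*Proof.* **Step 1: Reduction to half of the actions.** Given nonempty sets $E(s)\subseteq\mathcal A$, restrict all functions to these sets and use the norms

$$\|x_s\|^2=\frac1{|E(s)|}\sum_{a\in E(s)}x(s,a)^2,\qquad\|x\|^2=\frac1S\sum_s\|x_s\|^2.$$

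We will designate at least half of each $E(s)$ as *light*, independently of $R$ and $U$. We will then prove the conclusion on light pairs, assuming $\|R\|\le\varrho$ and allowing an exceptional fraction $\beta$ of states. The hidden factors will be polynomial in $1/\beta$.

This suffices. Start with $E(s)=\mathcal A$, delete the light pairs, and repeat for $J=\lfloor\log_2A\rfloor+1$ levels. Refill any emptied set with an arbitrary action. Every pair is light at some level. Let $\nu$ be the average of the $J$ underlying distributions. Apply the claim at each level with radius $\sqrt J\varrho$ and $\beta=\eta/(HJ)$, and take unions of one menu per level.

**Step 2: Subspaces that do not depend on $U$.** Put

$$L=\max\{1,\lceil\log_4(H/\varrho)\rceil\},\qquad q=\Big\lfloor\frac{\beta\eta^2}{1200L\varrho^2}\Big\rfloor.$$

If $q=0$, the full menu has the permitted size and we are done. Otherwise $1/q=\tilde O(\varrho^2)$.

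Set $V_s^0=\{0\}$. Let $\Pi_i$ be the orthogonal projection that removes the $V_s^i$-component from each row $s$. For an orthonormal basis $(b_j)$ of $\Pi_iW$, define

$$\Gamma_s=\frac1S\sum_jb_{j,s}\otimes b_{j,s},\qquad\text{so that}\qquad\sum_s\operatorname{tr}\Gamma_s\le2S.$$

Obtain $V_s^{i+1}$ by adding to $V_s^i$ the top $q$ eigenvectors of $\Gamma_s$, or all of them if there are fewer. Every unit vector $x\perp V_s^{i+1}$ then has $\langle x,\Gamma_sx\rangle\le\operatorname{tr}\Gamma_s/q$.

Fix $U$, and let $F_i$ be the orthogonal projection onto $\Pi_{i+1}U^S$. This space has at most $d$ dimensions in each row, so $\sum_j\|F_ib_j\|^2\le2dS/q$. Thus the restriction of $F_i$ to $\Pi_iW$ has at most $32dS/q$ singular values above $1/4$. Let $N_i$ project onto the corresponding right singular vectors. Then

$$\|F_ix\|\le\|N_ix\|+\|x\|/4\qquad(x\in\Pi_iW).\tag{2}$$

**Step 3: Classes of residuals.** Every admissible $(f,w)$ has $\|w\|\le H+\varrho$. By (F2), the admissible pairs for $U$ can be partitioned into $\exp(\tilde O(dS\varrho^2))$ classes, within each of which $\|N_i\Pi_i(w-w')\|\le\varrho$ for all $i<L$.

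Fix a representative $(f',w')$ of each class, with residual $R'$. Write $\Delta f,\Delta w,\Delta R$ for differences from the representative, so that $\|\Delta R\|\le2\varrho$. Since $\Pi_{i+1}\Delta f=F_i\Pi_i\Delta f$, inequality (2) gives

$$\|\Pi_{i+1}\Delta f\|\le\|F_i\Pi_i\Delta w\|+2\varrho\le\tfrac14\|\Pi_i\Delta f\|+\tfrac72\varrho.$$

As $\|\Delta f\|\le H$, it follows that $\|\Pi_L\Delta f\|\le6\varrho$ and $\|\Pi_L\Delta w\|\le8\varrho$. We decompose

$$R=R'+(\mathrm{Id}-\Pi_L)\Delta R+\Pi_L\Delta f-\Pi_L\Delta w.\tag{3}$$

**Step 4: The menus.** The *leverage* of a point $e$ for a subspace is the supremum of $x(e)^2$ over its unit ball. Its average over points is the dimension of the subspace. Let $D_s$ be the average leverage for $\Pi_LW$ in row $s$. Call $(s,a)$ light if its leverage for $\Pi_LW$ is at most $4D_s$ and the leverage of $a$ for $V_s^L$ is at most $4qL$. By Markov's inequality, at least half of each $E(s)$ is light.

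Again by Markov's inequality, all but $\beta S$ states satisfy

$$D_s\le6S/\beta,\qquad\|\Delta R_s\|^2\le12\varrho^2/\beta,\qquad\|(\Pi_L\Delta f)_s\|^2\le108\varrho^2/\beta.$$

At light pairs of these states, the last three terms of (3) behave as follows.

- The square of $(\mathrm{Id}-\Pi_L)\Delta R$ is at most $48qL\varrho^2/\beta\le\eta^2/25$.
- We have $|\Pi_L\Delta f|\le\eta/5$ unless the leverage of $a$ for row $s$ of $\Pi_LU^S$ exceeds $\beta\eta^2/(2700\varrho^2)$. Call such pairs *heavy*. They depend only on $U$, and there are $\tilde O(dSA\varrho^2)$ of them.
- By Lemma 3 with $D=24S/\beta$, the function $\Pi_L\Delta w$ is within $\eta/5$ of some $\hat w$ with $\|\hat w\|\le16\varrho$. This $\hat w$ comes from a fixed set of size $\exp(\tilde O(S\varrho^2))$.

Let the menu consist of the heavy pairs and all pairs where $|R'|$ or $|\hat w|$ exceeds $\eta/5$. Its size is $\tilde O(dSA\varrho^2)$, and it is determined by $U$, the class and $\hat w$. At light pairs of nonexceptional states outside the menu, (3) gives $|R|\le\eta$. ∎

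The last lemma drives the lower bound. Its weights have total mass at most $\gamma/2$. Yet, for $a\ne m$, they reproduce a quadratic that rises by 1 at $a=m$.

**Lemma 5 (Amplification).** *Fix $\gamma,\xi\in(0,1)$. For large $A$ and $A^{-1/2}\le\delta\le1$, there exist:*

- *unit vectors $x_1,\dots,x_{A-1}\in\mathbb R^D$, where $D\le A^{\xi/4}$, with $|\langle x_a,x_m\rangle|\le1/2$ for $a\ne m$;*
- *affine functions $\ell_1,\dots,\ell_K$, where $K\le A^{\xi/2}\delta^{-2}$, with $|\ell_c(x_a)|\le1$;*
- *weights $0\le\omega_a(c)\le A^{\xi/2}/K$ with $\sum_c\omega_a(c)\le\gamma/2$, and a number $g_0\in[0,1/2]$,*

*such that, for all $a\ne m$,*

$$\Big|\sum_c\omega_a(c)\,\ell_c(x_m)_+-g_0-\langle x_a,x_m\rangle^2\Big|\le\frac{\delta}{8H}.\tag{4}$$

*Proof.* Constants may depend on $\gamma$ and $\xi$. Let $D=\lfloor A^{\xi/4}\rfloor$. By Hoeffding's inequality for random sign vectors, there are unit vectors whose pairwise inner products have absolute value at most $\chi=\sqrt{6\log A/D}$.

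Put $q=\lceil4/\xi\rceil$. Let $Z$ be standard normal, with density $\varphi$. Gauss–Hermite quadrature provides nodes $t_1,\dots,t_q$ and weights $\lambda_i>0$ such that $\sum_i\lambda_it_i^j=\mathbb EZ^j$ for $0\le j<2q$. Define

$$\theta_i=\lambda_i/\varphi(t_i),\qquad\sigma(z)=\sum_i\theta_i(z-t_i)_+,\qquad G(y)=\mathbb E\,\sigma(y+Z).$$

For $|y|\le1$,

$$G''(y)=\sum_i\theta_i\varphi(t_i-y)=e^{-y^2/2}\sum_i\lambda_ie^{t_iy}=1+O(y^{2q}).$$

Set

$$B=4\sqrt{\log A},\qquad\tau^2=\frac{16B}{\gamma}\sum_i\theta_i,\qquad h(z)=e^{-\tau^2/2}\cosh(\tau z).$$

Weighting a standard Gaussian vector $\zeta\in\mathbb R^D$ by $h(\langle\zeta,x_a\rangle)$ produces the equal mixture of $N(\pm\tau x_a,\mathrm{Id})$. Hence $\mathbb Eh(\langle\zeta,x_a\rangle)=1$. For $a\ne m$ and $y=\tau\langle x_a,x_m\rangle$, we also have

$$\mathbb E\big[h(\langle\zeta,x_a\rangle)\,\sigma(\langle\zeta,x_m\rangle)\big]=\frac{G(y)+G(-y)}2=G(0)+\frac{y^2}2+O((\tau\chi)^{2q+2}).$$

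The remainder is $o(1/A)$ by the choice of $q$.

Draw $k=\lceil A^{\xi/3}\delta^{-2}\rceil\le A^2$ independent copies $\zeta_j$. With probability $1-o(1)$, all $|\langle\zeta_j,x_a\rangle|$ are at most $B$. On $[-B,B]$, both $h$ and $\sigma$ are at most $A^{o(1)}$, because $\tau B=O(\log^{3/4}A)$. Their fourth Gaussian moments are also at most $A^{o(1)}$. By Cauchy–Schwarz, discarding arguments outside $[-B,B]$ changes the expectations above by at most $A^{-4+o(1)}$.

Apply Hoeffding's inequality to the truncated variables and take a union bound over $a$ and $m$. This gives a draw with all $|\langle\zeta_j,x_a\rangle|\le B$ for which every one of these expectations is approximated by its empirical average within $A^{o(1)}/\sqrt k=o(\delta)$.

Let $K=kq$. For $c=(j,i)$, set

$$\ell_c(x)=\frac{\langle\zeta_j,x\rangle-t_i}{2B},\qquad\omega_a(c)=\frac{4B\theta_i}{\tau^2k}\,h(\langle\zeta_j,x_a\rangle),\qquad g_0=\frac{2G(0)}{\tau^2}.$$

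Then $\sum_c\omega_a(c)=\gamma/4+o(1)$, $\omega_a(c)\le A^{o(1)}/K$ and $0\le g_0=o(1)$. The sum in (4) is $2/\tau^2$ times the empirical average of $h\sigma$. It therefore equals $g_0+\langle x_a,x_m\rangle^2+o(\delta)$. ∎

## B Proofs of the Theorems

Both upper bounds reduce to the following statement:

$$\mu(V^*-v)>\epsilon\quad\Longrightarrow\quad\max_{\Lambda\in\mathcal L}\operatorname{gain}(\Lambda)\ge2\alpha=\eta^2/H.\tag{5}$$

Indeed, Lemmas 1 and 2 hold in all iterations with probability at least $1-3pT=0.9$. While the premise of (5) holds, each iteration increases $\mu(v)$ by at least $\alpha$. Since $0\le v\le H$, this cannot happen $T$ times. As $v$ never decreases and $v\le V^\pi$, the output is $\epsilon$-optimal.

For a deterministic policy $\hat\pi$ with $d^{\hat\pi}\le C\mu$, the performance-difference argument of Kakade and Langford (2002) gives

$$\mu(V^{\hat\pi}-v)=H\,\mathbb E_{s\sim d^{\hat\pi}}\,g(s,\hat\pi(s))\le CH\operatorname{gain}(\hat\pi).\tag{6}$$

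Taking $\hat\pi=\pi^*$ proves (5) for the full menu, which costs $\tilde O(SA)$ samples. This settles the case $n\ge SA$.

### B.1 Proof of Theorem 2

Assume $n<SA$, so that $\kappa\ge\delta^2+A^{-1/2}$. Let $U$ be the span that defines $d(\Psi)$. The set of transferred critics lies in $U^S$, so (F2) gives $\log|\mathcal F|=\tilde O(dS)$. Since $dS/n=1/(A\kappa)\le\kappa$, we have $\rho^2=\tilde O(\kappa)$.

If $\rho>\eta$, then $SA=\tilde O(n)$ and the full menu is affordable. Assume therefore that $\rho\le\eta$. Rounding a $\delta$-consistent critic to the net gives $f^\circ\in\mathcal F$ with

$$\|f^\circ-\mathcal Bv_{f^\circ}\|_\infty\le3\sqrt\kappa\le\eta,\qquad\frac1n\sum_t\|R_{f^\circ}^{(t)}\|_{\nu_t}^2\le\rho^2.\tag{7}$$

The second inequality is Lemma 2.

The residual $R_{f^\circ}^{(t)}$ lies in the known space

$$W_t=U^S+\bar P_t\mathbb R^S+\operatorname{span}(\bar r_t),\qquad\dim W_t\le3dS.$$

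Choose $\nu_t$ by applying (F3) to $W_t$. Apply Lemma 3 on all pairs, with radius $\rho$ and accuracy $\eta$. For each $t$ and each resulting $\hat w$, compute the optimal Q-function $\hat f$ of the MDP $(\bar r_t+\hat w,\bar P_t)$. Put its greedy policy in $\mathcal L$. Then

$$\log(2|\mathcal L|)=\tilde O(1+dS\rho^2)=\tilde O(n/A),$$

so each iteration uses $\tilde O(n)$ samples.

By (7), some $t$ and $\hat w$ satisfy $\|R_{f^\circ}^{(t)}-\hat w\|_\infty\le\eta$. Thus $f^\circ$ has Bellman error at most $\eta$ both in the target and in $(\bar r_t+\hat w,\bar P_t)$. Two applications of (F1) give $\|\hat f-Q^*\|_\infty\le2H\eta$.

The greedy policy $\hat\pi$ of $\hat f$ therefore loses at most $4H^2\eta\le\epsilon/5$ at every state. Assumption 1 applies to it. Under the premise of (5), inequality (6) gives $\operatorname{gain}(\hat\pi)\ge4\epsilon/(5CH)\ge2\alpha$. This proves (5).

**Known dynamics.** Now $\kappa\ge\delta^2$ and $n\ge dS$. Set $\rho^2=\kappa$, and let $f^\circ$ be the $\delta$-consistent critic itself. Apply (F3) to $W=U^S+P\mathbb R^S$. In place of calibration, read the rewards on the support of $\nu$, which costs $\tilde O(dS)$ samples. Let $\bar r$ be the $L_2(\nu)$ projection of $r$ onto $W$.

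The function $f^\circ-\gamma Pv_{f^\circ}$ belongs to $W$ and is within $\delta$ of $r$. Hence the residual of $f^\circ$ in the model $(\bar r,P)$ lies in $W$ and has norm at most $\delta\le\rho$. The rest of the proof applies to this single model. ∎

### B.2 Proof of Theorem 3

Assume $n<SA$. The rows and the columns of $Q_{\rm src}$ each span a space of dimension at most $d$. By (F2), choose source states and source actions whose rows and columns form $\sqrt\kappa/2$-nets, each of size $\exp(\tilde O(d))$. Let $\mathcal F$ consist of the critics $f_{\phi,\psi}$ whose mappings take values in these nets. Let $\mathcal U$ consist of the spaces $\operatorname{span}_x Q_{\rm src}(x,\psi(\cdot))$ for these $\psi$. Then

$$\log|\mathcal F|=\tilde O(dS),\qquad\log|\mathcal U|=\tilde O(dA).$$

As in Appendix B.1, $\rho^2=\tilde O(\kappa)$, we may assume $\rho\le\eta$, and (7) holds.

**Sampling and menus.** Apply Lemma 4 to $W_t=\bar P_t\mathbb R^S+\operatorname{span}(\bar r_t)$ with radius $3\rho$. Call the resulting distribution $\nu_t'$. Let $\nu_t''$ choose a uniform state and an action maximizing $\bar g_t=\bar{\mathcal B}_tv-v$ at that state. Set $\nu_t=(\nu_t'+\nu_t'')/2$.

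Put all menus from Lemma 4, over all $t$, in $\mathcal L$. The randomized policy $\nu_t(\cdot|s)$ is a mixture of at most $SA$ deterministic policies, as one sees by inverting its distribution functions at a common uniform variable. Put these policies in $\mathcal L$ as well. By Lemma 1, each iteration costs $\tilde O(n+dA^2+dSA\rho^2)=\tilde O(n)$ samples.

**Proof of (5).** If $\|g_+\|_{\nu_t}^2\ge\eta^2$ for some $t$, then $\mathbb E_{\nu_t}g_+\ge\eta^2/H$. One of the added policies has at least this gain.

Otherwise, Lemma 2 gives $n^{-1}\sum_t\|R_0^{(t)}\|_{\nu_t}^2\le4\eta^2+\rho^2\le5\eta^2$. By (7) and Markov's inequality, some $t$ satisfies both $\|R_{f^\circ}^{(t)}\|_{\nu_t}^2\le3\rho^2$ and $\|R_0^{(t)}\|_{\nu_t}^2\le15\eta^2$. Writing $R=R_{f^\circ}^{(t)}$, we obtain

$$\|R\|_{\nu_t'}\le3\rho,\qquad\mathbb E_\mu\max_a\bar g_t(s,a)_+\le6\eta.$$

Let $\Lambda$ be the menu that Lemma 4 provides for $R$. Let $X$ be its set of exceptional states, so that $\mu(X)\le\eta/H$.

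Put $u=v_{f^\circ}-v$. Let $y(s)$ be greedy for $f^\circ$, and write $e=(s,y(s))$. The true model and the calibrated model give, respectively,

$$u(s)\le\eta+g(e)+\gamma Pu(e),\qquad u(s)=R(e)+\bar g_t(e)+\gamma\bar P_tu(e).$$

Use the first relation when $y(s)\in\Lambda(s)$, and the second otherwise. In the second case, $R(e)\le\eta+H\mathbf 1\{s\in X\}$. We get $u\le h+\gamma P'u$, where each row $P'(\cdot|s)$ lies in $\mathcal K(s)$ and

$$h(s)=\eta+\max_{a\in\Lambda(s)}g(s,a)_++\max_a\bar g_t(s,a)_++H\mathbf 1\{s\in X\}\ge0.$$

Iterating this inequality and applying Assumption 2 yields $\mu(u)\le CH(\operatorname{gain}(\Lambda)+8\eta)$. On the other hand, the premise of (5), together with (7) and (F1), gives $\mu(u)>\epsilon-H\eta$. Since $\epsilon\ge20CH\eta$, we conclude that $\operatorname{gain}(\Lambda)\ge\eta\ge2\alpha$. ∎

### B.3 Proof of Theorem 1

**The targets.** Take the objects of Lemma 5 and the actions $\{0,1,\dots,A-1\}$. We first use rewards in $[-2,1]$. A *block* has a hidden action $m\in\{1,\dots,A-1\}$ and three kinds of states:

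- $K$ *cells*, carrying the functions $\ell_c$;
- $K$ *decision states*, carrying $\ell_s\equiv1$;
- $K$ *sinks*.

At a sink, or under action 0, the reward is zero and the next state is a uniform sink of the block.

At any other pair $(s,a)$, put $u=1+\ell_s(x_a)\in[0,2]$. Move to cell $c$ with probability $u\,\omega_a(c)/\gamma$. These probabilities sum to at most 1, and the remaining mass goes to a uniform sink of the block. The reward is

$$r(s,a)=\begin{cases}-1-ug_0,&a\ne m,\\ \ell_s(x_m)-u\sum_c\omega_m(c)\,\ell_c(x_m)_+,&a=m.\end{cases}$$

The target has $N=\lfloor S/(3K)\rfloor\ge S/(6K)$ blocks, each with its own hidden action. Leftover states are absorbing with reward zero, and $\mu$ is uniform. The kernel does not depend on the hidden actions.

**Consistency.** At cells and decision states, for $a\ge1$, define

$$f(s,a)=(1+\ell_s(x_a))\langle x_a,x_m\rangle^2-1.$$

Set $f=0$ at all other pairs. Then $f(s,m)=\ell_s(x_m)$, while $f(s,a)\le-1/2$ for $a\notin\{0,m\}$. Hence $v_f(s)=\ell_s(x_m)_+$ at cells and decision states, and $v_f=0$ elsewhere.

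The Bellman equation is exact at sinks, at leftover states and under actions $0$ and $m$. At all other pairs, (4) bounds its error by $\delta/(4H)$. By (F1), $\|f-Q^*\|_\infty\le1/4$. At a decision state, every action other than $m$ is therefore suboptimal by at least $1/2$.

Replace $r$ by $(r+2)/3\in[0,1]$ and $f$ by $(f+2H)/3\in[0,H]$. This divides Bellman errors and gaps by 3.

**The source.** Create one source state for every row of the unscaled $f$ that occurs for any $m$. Its rewards are $(f(s,\cdot)+2)/3$, and all its actions lead to the state of the zero row. The optimal source critic has exactly the rows $(f(s,\cdot)+2H)/3$. It is thus $\delta$-consistent with every target under the identity action mapping. On $a\ge1$, each row is a polynomial of degree at most 3 in $x_a$. Its rank is therefore at most $(D+1)^3+1\le A^\xi$.

**Coverage.** Let $\mathcal K(s)$ be the convex hull of the distributions $P(\cdot|s,a)$. Under any admissible chain, each block keeps mass $3K/S$, and each transition probability inside a block is at most $2A^{\xi/2}/(\gamma K)$. At every time, each state therefore has probability at most $6A^{\xi/2}/(\gamma S)\le A^\xi/S$. This verifies Assumption 2.

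**Sample cost.** Draw the hidden actions independently and uniformly. Suppose that an algorithm makes $n\le SA^{1-\xi}\delta^2=o(NA)$ queries and returns $\pi$. Append one query per block, at a uniform decision state and with an action drawn from $\pi$.

Call a block *solved* once its hidden action has been queried in it. Until then, its answers do not depend on $m$, so $m$ remains uniform among the untried nonzero actions. While a block has received fewer than $(A-1)/2$ queries, the next query solves it with probability at most $2/(A-1)$. At most $2(n+N)/(A-1)$ blocks reach that many queries. The expected number of solved blocks is therefore at most

$$\frac{4(n+N)}{A-1}=o(N).$$

Let $Y$ be the average of $\pi(m|s)$ over all decision states, with $m$ the hidden action of the state's block. The appended queries show that $\mathbb EY=o(1)$. Hence $Y\le1/2$ with probability at least $0.9$.

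Decision states have total $\mu$-mass at least $1/6$, and a wrong action there loses at least $1/6$. On the event $Y\le1/2$,

$$\mu(V^*-V^\pi)\ge\frac16\cdot\frac12\cdot\frac16=\frac1{72}>0.01.$$

By averaging, some fixed choice of hidden actions makes the algorithm fail with probability at least $0.9$. ∎
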